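\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\en}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The true cost of multiharmonic finite element controls]
{The true cost of multiharmonic finite element controls for
time-periodic parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost that a multiharmonic finite element control generates
in the exact time-periodic parabolic state equation. For unconstrained
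distributed control on a polygon, with unit diffusion coefficient and
quasi-uniform meshes, we determine the worst excess over the optimal
cost among all $L^2$ targets of unit norm. The constants are independent
of the mesh size $h$, the cost parameter $\lambda$, the frequency and
the number of modes. The excess is uniformly bounded if and only if the
polygon is convex. On a non-convex polygon with $\lambda=h^4$, there are
fixed targets for which the discrete cost tends to zero while the true
cost is unbounded. The amplification responsible for this is removed by
adding to the control one explicit function per re-entrant corner and
mode. It is also removed by a pointwise feedback with gain
$\lambda^{-1/2}$, for which we give a guaranteed {\it a posteriori}
bound of the excess cost on arbitrary bounded Lipschitz domains.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the distributed optimal control of a parabolic equation
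that is periodic in time. The multiharmonic finite element method
(MhFEM) approximates such a problem by a truncated Fourier series whose
coefficients are finite element functions. For its {\it a priori}
analysis, and for solvers that are robust in the cost parameter
$\lambda$ and the frequency $\omega$, see \cite{KKLWZ,LW}. Langer, Repin
and Wolfmayr \cite{LRW} carried the functional {\it a posteriori}
technique of \cite{GHR} over to this setting. They point out that the
cost $J(v)$ of a computed control $v$ cannot be evaluated, because it
contains the exact state generated by $v$, and they bound it by a
computable majorant. Wolfmayr \cite{W} added minorants, which lead to
upper bounds for the excess of $J(v)$ over the cost $J(u)$ of the
optimal control.

In this paper, we ask how large the quantity under these majorants
really is. How much is lost if the computed control is applied to the
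exact equation? In particular, can it be much worse than applying no
control at all?

For fixed $\lambda$, the answer follows from $L^2$ error estimates. The
loss of order at re-entrant corners is classical \cite{Wa}, and so is
its treatment by graded meshes, see \cite{ARW} for optimal control. For
small $\lambda$, the known results give no sign of a further difficulty.
In a suitably weighted norm, the Galerkin method for the optimality
system is stable and quasi-optimal uniformly in $\lambda$, see
\cite{KKLWZ} and \cite[Remark~3.3]{GKVW}. For the elliptic problem,
which is our zeroth mode, Langer, L\"oscher, Steinbach and Yang
\cite{LLSY1} arrive at the choice $\lambda=h^4$. Without assuming
convexity, they prove $\|y_h-y_d\|\le ch\|\nabla y_d\|$ for targets
$y_d\in H^1_0$. However, $y_h$ is the \emph{discrete} state. The
recovery of a control from a discrete state is analyzed in
\cite[Section~2.3]{LLSY2}, under an approximation assumption for the
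adjoint equation of the kind supplied by full elliptic regularity.

We show that, without this regularity, the exact state behaves quite
differently from the discrete one. Consider a polygon with largest angle
$\Theta$, unit diffusion coefficient and quasi-uniform meshes, and put
$s=\min\{1,\pi/\Theta\}$. For $\lambda\le1$, the MhFE control $u_{Nh}$
with truncation index $N$ satisfies
\begin{align}\label{eq:intro}
 \sup_{0\ne y_d\in L^2}\Big(\frac{J(u_{Nh})-J(u)}{J(0)}\Big)^{1/2}
 \simeq \frac{h^{2s}}{(h+\lambda^{1/4})^{1+s}}
 +\frac{1}{1+\sqrt\lambda\,(N+1)\omega},
\end{align}
with constants independent of $h$, $\lambda$, $\omega$ and $N$. On an
L-shaped domain with $\lambda=h^4$, the computed control can thus be
more expensive than the zero control by a factor of order $h^{-2/3}$.
Our main result, Theorem~\ref{thm:main}, gives matching upper and lower
bounds for each single mode, and it allows the computed control to be
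combined with a proportional feedback of any gain
$\gamma\in[0,\lambda^{-1/2}]$. It identifies the modes that are affected
and the gain that is needed to replace the exponent $1+s$ in
\eqref{eq:intro} by $2s$. We obtain the same improvement without
feedback, on the same mesh and without solving a further equation, by an
explicit correction of the control. We are not aware of earlier results
on this amplification, even in the elliptic case.

Several of our tools are known. The test functions in the inf-sup
condition are those of \cite{KKLWZ,LRW}. The use of the energy error of
a singular function for lower bounds is the classical pollution
argument, see \cite{Wa}. Dual singular functions were brought into
finite element methods in \cite{BD}. The short proof of
Theorem~\ref{thm:feedback} is the scattering transformation for passive
systems \cite{DV}, and the same algebra underlies the preconditioner of
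Pearson and Wathen \cite{PW}.

Sections~\ref{sec:problem} and~\ref{sec:fem} introduce the problem and
its discretization. In Section~\ref{sec:feedback}, we bound the cost of
feedback controls for general domains and coefficients.
Section~\ref{sec:sharp} contains the two-sided estimates on polygons and
their consequences. The corrected control is constructed in
Section~\ref{sec:correction}.

\section{The Optimal Control Problem and the Cost of a Given Control}
\label{sec:problem}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain,
$Q=\Omega\times(0,T)$ and $\omega=2\pi/T$. The coefficients
$\sigma,\nu\in L^\infty(\Omega)$ are assumed to have positive lower
bounds. Given $\lambda>0$ and a real target $y_d\in L^2(Q)$, we minimize
\begin{align*}
 \cJ(y,u)=\tfrac12\|y-y_d\|_Q^2+\tfrac\lambda2\|u\|_Q^2
\end{align*}
subject to
\begin{align}\label{eq:state}
 \sigma\partial_ty-\dv(\nu\nabla y)=u\ \text{ in }Q,\qquad
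 y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y(\cdot,T).
\end{align}
The index $Q$ refers to $L^2(Q)$. We write $\|\cdot\|$ and
$(\cdot,\cdot)$ for the norm and the inner product of the complex space
$L^2(\Omega)$ and of its powers. The inner product is antilinear in the
second argument.

All functions are expanded as $v=\sum_{k\in\mathbb Z}v_ke^{ik\omega t}$,
so that $\|v\|_Q^2=T\sum_k\|v_k\|^2$. Since $v_{-k}=\overline{v_k}$, it
suffices to consider $k\ge0$. When the mode is fixed, we omit its index
and put $\kappa=k\omega$. On the complex space $V=H^1_0(\Omega)$, let
\begin{align*}
 b(y,z)=(\nu\nabla y,\nabla z)+i\kappa(\sigma y,z).
\end{align*}
The operators $A=-\dv(\nu\nabla\,\cdot)$, $L=A+i\kappa\sigma$ and
$L^*=A-i\kappa\sigma$ have the common domain
$D(A)=\{z\in V:Az\in L^2(\Omega)\}$. By the Lax--Milgram lemma, they are
invertible uniformly in $\kappa$. The state $y(v)$ of a control
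$v\in L^2(Q)$ has the coefficients $L^{-1}v_k$, and
\begin{align}\label{eq:passive}
 (v,y(v))_Q=\|\nu^{1/2}\nabla y(v)\|_Q^2\ge0 .
\end{align}
We call $J(v):=\cJ(y(v),v)$ the \emph{true cost} of $v$. Let $u$ be its
minimizer and $y=y(u)$. As $J$ is quadratic and $J'(u)=0$, we have the
well-known identity (see, e.g., \cite{W})
\begin{align}\label{eq:excess}
 J(v)-J(u)=\tfrac12\|y(v)-y\|_Q^2+\tfrac\lambda2\|v-u\|_Q^2 .
\end{align}
With $\mu:=\lambda^{-1/2}$ and the scaled control $w:=\sqrt\lambda\,u$,
the optimality system for one mode is
\begin{align}\label{eq:sys}
 Ly-\mu w=f,\qquad L^*w+\mu y=g,
\end{align}
where $(f,g)=(0,\mu y_d)$. We shall also need other right-hand sides.

An approximation $(\eta,v)\in L^2(Q)^2$ of $(y,u)$ can be put into
effect in different ways. For a \emph{gain} $\gamma\in[0,\mu]$, we
define the control $v^\gamma$ by the pointwise feedback law
\begin{align}\label{eq:fb}
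 v^\gamma=v-\gamma(\tilde y-\eta),\qquad \tilde y=y(v^\gamma).
\end{align}
In each mode, this means $(L+\gamma)\tilde y=v+\gamma\eta$, so that
$v^\gamma$ is well defined. The usual open-loop control is $v^0=v$.

\section{Multiharmonic Finite Element Controls}
\label{sec:fem}

Let $V_h\subset V$ be the span of finitely many real functions, and let
$P_h$ be the $L^2$ projection onto $V_h$. We define $A_h,L_h:V_h\to V_h$
by $(A_hv,z)=(\nu\nabla v,\nabla z)$ for all $z\in V_h$ and
$L_hv=A_hv+i\kappa P_h(\sigma v)$. The Galerkin version of
\eqref{eq:sys} reads
\begin{align}\label{eq:sysh}
 L_hy_h-\mu w_h=P_hf,\qquad L_h^*w_h+\mu y_h=P_hg .
\end{align}
For $(f,g)=(0,\mu y_d)$ and $u_h:=\mu w_h$, this is the method of
\cite{KKLWZ,LRW} in complex notation. The pair $(y_h,u_h)$ minimizes
$\|y_h-y_d\|^2+\lambda\|u_h\|^2$ subject to $L_hy_h=u_h$. We use it for
$k\le N$, set $y_h=u_h=0$ for $k>N$, and denote the resulting Fourier
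sums by $y_{Nh}$ and $u_{Nh}$.

Let $u_{Nh}^\gamma$ be the control \eqref{eq:fb} that belongs to
$(y_{Nh},u_{Nh})$. The quantity to be determined is
\begin{align*}
 \cW:=\sup_{0\ne y_d\in L^2(Q)}
 \Big(\frac{J(u_{Nh}^\gamma)-J(u)}{J(0)}\Big)^{1/2},
 \qquad\text{where } J(0)=\tfrac12\|y_d\|_Q^2 .
\end{align*}
Let $\tilde u$ and $\tilde y$ be the $k$-th coefficients of
$u_{Nh}^\gamma$ and of its exact state. By \eqref{eq:excess} and
Parseval's identity,
\begin{align*}
 \cW=\sup_{k\ge0}\cW_k,\qquad
 \cW_k^2:=\sup_{0\ne y_d\in L^2(\Omega)}
 \frac{\|\tilde y-y\|^2+\lambda\|\tilde u-u\|^2}{\|y_d\|^2}.
\end{align*}
For $k=0$, all operators are real, so that real and complex targets give
the same supremum.

Each mode carries two lengths,
\begin{align}\label{eq:lengths}
 m:=(1+\kappa+\mu)^{-1/2}\ \le\ \ell:=(1+\kappa+\gamma)^{-1/2}\ \le\ 1 .
\end{align}
The first belongs to the optimality system, and the second to the
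equation to which the control is applied. For a length
$\varrho\in(0,1]$, we set
\begin{align*}
 \en{z}{\varrho}^2=\|\nabla z\|^2+\varrho^{-2}\|z\|^2,\quad
 \cN_\varrho(z)=\|Az\|+\varrho^{-2}\|z\|,\quad
 \cN^h_\varrho(v)=\|A_hv\|+\varrho^{-2}\|v\| .
\end{align*}
The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on
$\Omega$ and on the bounds for $\sigma$ and $\nu$. From
Section~\ref{sec:sharp} on, they may also depend on the polynomial
degree and on the regularity constants of the meshes. They never depend
on $h$, $\lambda$, $\gamma$, $\omega$, $k$, $N$ or $\varrho$.

The system \eqref{eq:sys} corresponds to the form
\begin{align*}
 \cB((y,w),(z,q))=b(y,z)-\mu(w,z)+\overline{b(q,w)}+\mu(y,q).
\end{align*}
We record its stability, which is essentially known from
\cite{KKLWZ,LRW}, in the form needed below.

\begin{lemma}\label{lem:stab}
For all $X=(y,w)\in V^2$,
\begin{align}\label{eq:tests}
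\begin{gathered}
 \re\cB(X,X)=\|\nu^{1/2}\nabla X\|^2,\qquad
 \re\cB(X,(iy,-iw))=\kappa\|\sigma^{1/2}X\|^2,\\
 \re\cB(X,(-w,y))=\mu\|X\|^2 .
\end{gathered}
\end{align}
The form $\cB$ and its adjoint are uniformly bounded and inf-sup stable
with respect to $\en{\cdot}{m}$, on $V^2$ and on $V_h^2$. For
$f,g\in L^2(\Omega)$, the solutions of \eqref{eq:sys} and
\eqref{eq:sysh} satisfy
\begin{align}\label{eq:stab}
 \cN_m(y)+\cN_m(w)+\cN_m^h(y_h)+\cN_m^h(w_h)\lesssim\|f\|+\|g\| .
\end{align}
Moreover, for all $z\in D(A)$,
\begin{align}\label{eq:stabL}
 \cN_\ell(z)\simeq\|(L+\gamma)z\|\simeq\|(L^*+\gamma)z\| .
\end{align}
\end{lemma}

\begin{proof}
The identities \eqref{eq:tests} follow by inserting the test functions,
since the remaining terms add up to purely imaginary numbers. The sum of
the three test functions has norm at most $3\en{X}{m}$, and the
Friedrichs inequality yields the inf-sup condition. Boundedness follows
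from the Cauchy--Schwarz inequality. The adjoint system is
\eqref{eq:sys} with the two components interchanged. Hence both problems
are uniquely solvable, and $\en{X}{m}\lesssim m(\|f\|+\|g\|)$. This
bounds $m^{-2}\|X\|$, and the equations then bound $\|AX\|$. The
discrete case is identical. Finally, the real and imaginary parts of
$((L+\gamma)z,z)$ give $\ell^{-2}\|z\|\lesssim\|(L+\gamma)z\|$, and
likewise for $L^*$. The triangle inequality completes the proof of
\eqref{eq:stabL}.
\end{proof}

\section{Guaranteed Estimates for the Cost of Feedback Controls}
\label{sec:feedback}

We begin with the gain $\gamma=\mu$. Here the excess cost is governed by
the $L^2$ error of the approximation, whatever the domain and the
coefficients are.

\begin{theorem}\label{thm:feedback}
Let $\eta,v\in L^2(Q)$ and $a=(y-\eta)+\sqrt\lambda\,(u-v)$. Then the
control \eqref{eq:fb} with $\gamma=\mu$ satisfies
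\begin{align}\label{eq:fbbound}
 \tfrac14\|a\|_Q^2\le J(v^\mu)-J(u)\le\tfrac12\|a\|_Q^2
 \le\|y-\eta\|_Q^2+\lambda\|u-v\|_Q^2 .
\end{align}
For this gain, $\cW^2\le2$ holds for every $V_h$ and every $N$.
\end{theorem}

\begin{proof}
Put $e_1=y-y(v^\mu)$ and $e_2=\sqrt\lambda\,(u-v^\mu)$. The feedback law
says that $y(v^\mu)+\sqrt\lambda\,v^\mu=\eta+\sqrt\lambda\,v$, that is,
$e_1+e_2=a$. By \eqref{eq:passive},
$0\le2(e_1,e_2)_Q\le\|e_1\|_Q^2+\|e_2\|_Q^2$. Together with
\eqref{eq:excess}, this proves \eqref{eq:fbbound}.

In each mode, the last identity in \eqref{eq:tests} gives
$\|y\|^2+\|w\|^2=\re(y_d,y)$. Thus $(y,w)$ lies on the sphere with
center $(y_d/2,0)$ and radius $\|y_d\|/2$. The same is true of
$(y_h,w_h)$, also for $k>N$. The distance of the two pairs is therefore
at most $\|y_d\|$, and \eqref{eq:fbbound} yields $\cW^2\le2$.
\end{proof}

The right-hand side of \eqref{eq:fbbound} can be estimated by the four
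residuals of \cite{LRW}. Let $\eta,\zeta\in H^1(Q)$ be periodic in time
and vanish on $\partial\Omega\times(0,T)$. The function $\zeta$
approximates the adjoint state $-\lambda u$. For
$\boldsymbol\tau_1,\boldsymbol\tau_2\in L^2(0,T;H(\dv,\Omega))$, put
\begin{align*}
 \cR_1&=\sigma\partial_t\eta+\lambda^{-1}\zeta-\dv\boldsymbol\tau_1,&
 \cR_2&=\boldsymbol\tau_1-\nu\nabla\eta,\\
 \cR_3&=\sigma\partial_t\zeta+\eta-y_d-\dv\boldsymbol\tau_2,&
 \cR_4&=\boldsymbol\tau_2+\nu\nabla\zeta .
\end{align*}

\begin{corollary}\label{cor:majorant}
For $v=-\lambda^{-1}\zeta$, we have
\begin{align*}
 \big(J(v^\mu)-J(u)\big)^{1/2}\le
 \big(\lambda\|\cR_1\|_Q^2+\|\cR_3\|_Q^2\big)^{1/2}
 +\Big(\frac{\lambda\|\nu^{-1/2}\cR_2\|_Q^2
 +\|\nu^{-1/2}\cR_4\|_Q^2}{2\sqrt\lambda}\Big)^{1/2}.
\end{align*}
\end{corollary}

\begin{proof}
The modes of $E=(y-\eta,\sqrt\lambda\,(u-v))$ are weak solutions of
\eqref{eq:sys} with the right-hand side $-F-\dv G$, where
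$F=(\cR_1,\mu\cR_3)$ and $G=(\cR_2,\mu\cR_4)$. Split $E=E_F+E_G$
accordingly. In each mode, the last identity in \eqref{eq:tests} gives
$\mu\|E_F\|\le\|F\|$. Write $E_G=(e_1,e_2)$ and
$n=\|\nu^{1/2}\nabla E_G\|$. Testing with the rotated pair
$E_G\cos\alpha+(-e_2,e_1)\sin\alpha$, we obtain
\begin{align*}
 n^2\cos\alpha+\mu\|E_G\|^2\sin\alpha\le\|\nu^{-1/2}G\|\,n
 \qquad\text{for all }\alpha\in\mathbb R .
\end{align*}
Hence
$\mu^2\|E_G\|^4\le\|\nu^{-1/2}G\|^2n^2-n^4\le\frac14\|\nu^{-1/2}G\|^4$.
We sum over the modes for both parts and apply \eqref{eq:fbbound}.
\end{proof}

\section{Two-Sided Estimates for the Excess Cost on Polygons}
\label{sec:sharp}

In this section and the next, we assume the following.
\begin{itemize}
\item[(H)] $\Omega\subset\mathbb R^2$ is a Lipschitz polygon, $\nu=1$,
and $V_h$ is the space of Lagrange elements of a fixed degree on a
shape-regular, quasi-uniform triangulation with mesh size $h\le1$.
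\end{itemize}
No smoothness is required of $\sigma$. With the largest interior angle
$\Theta$ of $\Omega$, we put
\begin{align*}
 s=\min\{1,\pi/\Theta\},\qquad
 \delta(\varrho)=\min\{\varrho,\,h^s\varrho^{1-s}\},\qquad
 [\varphi]=\inf_{\varphi_h\in V_h}\en{\varphi-\varphi_h}{h}.
\end{align*}
Let $|g|_2$ be the $L^2$ norm of the Hessian of $g$. For $v\in V_h$,
$\varphi\in V$ and $g\in H^2(\Omega)\cap V$, the usual inverse and
interpolation estimates give
\begin{align}\label{eq:standard}
 \|A_hv\|\lesssim h^{-2}\|v\|,\quad
 \|\varphi-P_h\varphi\|\le h[\varphi],\quad
 [g]\lesssim h|g|_2,\quad \|A_hP_hg\|\lesssim|g|_2 .
\end{align}
For the last one, use $(A_hP_hg,v)=(Ag,v)+(\nabla(P_hg-g),\nabla v)$ and
$\|\nabla(P_hg-g)\|\lesssim h|g|_2$.

\subsubsection*{Singular functions}
Let $\Theta_j>\pi$ be the re-entrant angles, if there are any, and let
$s_j=\pi/\Theta_j\in[s,1)$. At the $j$-th corner, we use polar
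coordinates $(r,\theta)$ with $0<\theta<\Theta_j$. Fix $r_0$ such that
the discs of radius $2r_0$ about these corners are disjoint and meet
$\Omega$ in sectors. Fix a smooth function $\chi$ with $\chi=1$ on
$[0,r_0/2]$ and $\chi=0$ on $[r_0,\infty)$. For $0<\varrho\le1$, define
\begin{align*}
 S_{j,\varrho}=\chi(r/\varrho)
 \Big(r^{s_j}+\frac{r^{s_j+2}}{4(s_j+1)\varrho^2}\Big)\sin(s_j\theta),
 \qquad
 \psi_{j,\varrho}=\frac1\pi\chi(r/\varrho)\,r^{-s_j}\sin(s_j\theta).
\end{align*}
The second term in $S_{j,\varrho}$ is chosen such that
$G_{j,\varrho}:=(A+\varrho^{-2})S_{j,\varrho}$ is a multiple of
$r^{s_j+2}\sin(s_j\theta)$ near the corner. Therefore
$G_{j,\varrho}\in H^2(\Omega)\cap V$. By $\Delta\psi_{j,\varrho}$ we
mean the pointwise Laplacian, which vanishes near the corner. Scaling
shows that
\begin{align}\label{eq:scaling}
 \cN_\varrho(S_{j,\varrho})+\varrho^2|G_{j,\varrho}|_2
 \lesssim\varrho^{s_j-1},\qquad
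 \|\psi_{j,\varrho}\|+\varrho^2\|\Delta\psi_{j,\varrho}\|
 \lesssim\varrho^{1-s_j}.
\end{align}
Furthermore,
\begin{align}\label{eq:Sapprox}
 [S_{j,\varrho}]\lesssim h^{s_j},\qquad
 |S_{j,\varrho'}-S_{j,\varrho}|_2\lesssim\varrho^{s_j-1}
 \quad\text{for }\varrho\le\varrho'\le1 .
\end{align}
Indeed, the derivatives of $S_{j,\varrho}$ of order $n\le2$ are
$O(r^{s_j-n})$, uniformly in $\varrho$. The first bound follows by nodal
interpolation: on the elements within distance $h$ of the corner, we
estimate the function and its interpolant separately, and on the others
we use $h^2\int_h^\infty r^{2s_j-3}\,dr\lesssim h^{2s_j}$. In the second
bound, the leading terms cancel for $r<r_0\varrho/2$, where the
remaining second derivatives are $O(\varrho^{s_j-2})$. Outside this
region, we integrate $r^{2s_j-3}$ again.

We use the following known facts, see \cite[Chapter~2]{G} and, for the
formula for the coefficients, \cite{BD,CK}. For every $z\in D(A)$ and
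every $\varrho\in(0,1]$,
\begin{align}\label{eq:decomp}
 z=z_0+\sum_jc_j(z)S_{j,\varrho},\quad z_0\in H^2(\Omega)\cap V,\quad
 c_j(z)=(Az,\psi_{j,\varrho})+(z,\Delta\psi_{j,\varrho}).
\end{align}
The numbers $c_j(z)$ do not depend on $\varrho$, and
$|z_0|_2=\|\Delta z_0\|$. By \eqref{eq:scaling}, it follows that
\begin{align}\label{eq:coeff}
 |c_j(z)|\lesssim\varrho^{1-s_j}\cN_\varrho(z),\qquad
 |z_0|_2\lesssim\cN_\varrho(z).
\end{align}

\begin{lemma}\label{lem:approx}
For $z\in D(A)$ and $0<\varrho\le1$,
\begin{align}\label{eq:approx}
 [z]+\inf_{z_h\in V_h}\en{z-z_h}{\varrho}
 \lesssim\delta(\varrho)\,\cN_\varrho(z).
\end{align}
The solutions of \eqref{eq:sys} and \eqref{eq:sysh} satisfy
\begin{align}\label{eq:galerkin}
 \|y-y_h\|+\|w-w_h\|\lesssim\delta(m)^2\,(\|f\|+\|g\|).
\end{align}
\end{lemma}

\begin{proof}
If $\varrho\le h$, we approximate $z$ by zero and use
$\|\nabla z\|^2\le\|Az\|\|z\|$. If $\varrho>h$, the second term in
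\eqref{eq:approx} is at most $[z]$, and
\eqref{eq:standard}--\eqref{eq:coeff} give
\begin{align*}
 [z]\lesssim\Big(h+\sum_jh^{s_j}\varrho^{1-s_j}\Big)\cN_\varrho(z)
 \lesssim\delta(\varrho)\,\cN_\varrho(z).
\end{align*}
Let $E=(y-y_h,w-w_h)$. By Lemma~\ref{lem:stab}, the Galerkin solution is
quasi-optimal, whence $\en{E}{m}\lesssim\delta(m)(\|f\|+\|g\|)$. Let $Z$
solve the adjoint system with right-hand side $E$. By \eqref{eq:stab}
and \eqref{eq:approx}, there is $Z_h\in V_h^2$ with
$\|E\|^2=\cB(E,Z-Z_h)\lesssim\en{E}{m}\,\delta(m)\|E\|$.
\end{proof}

\subsubsection*{The defect in the state equation}
For $v\in V_h$ and $\varphi\in V$, we define
\begin{align*}
 \cD_0(v,\varphi)=(A_hv,\varphi)-(\nabla v,\nabla\varphi),\qquad
 \cD_\kappa(v,\varphi)=(L_hv,\varphi)-b(v,\varphi).
\end{align*}
Let $\xi:=\tilde y-y_h$ be the difference between the exact state of the
applied control and the discrete state. Since
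$(L+\gamma)\tilde y=(L_h+\gamma)y_h$, we have
\begin{align}\label{eq:key}
 (\xi,(L^*+\gamma)\varphi)=\cD_\kappa(y_h,\varphi)
 \qquad\text{for all }\varphi\in D(A).
\end{align}
The next two lemmas bound the defect from above and from below. In their
proofs, $(\cdot,\cdot)_\varrho$ is the inner product that belongs to
$\en{\cdot}{\varrho}$.

\begin{lemma}\label{lem:defect}
For $v\in V_h$, $\varphi\in V$ and $h\le\varrho\le1$,
\begin{align*}
 |\cD_0(v,\varphi)|\lesssim\delta(\varrho)\,\cN^h_\varrho(v)\,[\varphi],
 \qquad
 |\cD_\kappa(v,\varphi)-\cD_0(v,\varphi)|\lesssim\kappa h\|v\|\,[\varphi].
\end{align*}
\end{lemma}

\begin{proof}
The function $z=(A+\varrho^{-2})^{-1}(A_h+\varrho^{-2})v$ satisfies
$\cN_\varrho(z)\lesssim\cN_\varrho^h(v)$ and
$\cD_0(v,\varphi)=(z-v,\varphi)_\varrho$. This expression vanishes for
$\varphi\in V_h$. Thus $v$ is the best approximation of $z$ in
$\en{\cdot}{\varrho}$, and
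$|\cD_0(v,\varphi)|\le\en{z-v}{\varrho}[\varphi]$. Now
\eqref{eq:approx} gives the first bound. The difference of the two
defects is $-i\kappa(\sigma v,\varphi-P_h\varphi)$, which gives the
second.
\end{proof}

If $s<1$, we choose a corner with $s_j=s$ and write $S_\varrho$ and
$G_\varrho$ for $S_{j,\varrho}$ and $G_{j,\varrho}$.

\begin{lemma}\label{lem:lower}
Let $s<1$. There are constants $K\ge1$ and $c_0>0$ such that, for
$Kh\le\varrho\le\varrho'\le1$, the real function
$v_\varrho:=(A_h+\varrho^{-2})^{-1}P_hG_\varrho$ satisfies
\begin{align*}
 \|A_h^nv_\varrho\|\lesssim\varrho^{1+s-2n}\quad(n=0,1,2),\qquad
 \cD_0(v_\varrho,S_{\varrho'})\ge c_0h^{2s}.
\end{align*}
\end{lemma}

\begin{proof}
Since $A_h$ is self-adjoint and positive, we have
$\|v_\varrho\|\le\varrho^2\|G_\varrho\|$,
$\|A_hv_\varrho\|\le\|G_\varrho\|$ and
$\|A_h^2v_\varrho\|\le\|A_hP_hG_\varrho\|$. The first claim follows from
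\eqref{eq:standard} and \eqref{eq:scaling}.

The error $e=S_\varrho-v_\varrho$ is $(\cdot,\cdot)_\varrho$-orthogonal
to $V_h$, so that $\en{e}{\varrho}\lesssim h^s$ by \eqref{eq:Sapprox}.
For the converse bound, take an element with a vertex at the corner. It
contains a circular sector with this apex, a fixed opening and a radius
$ch$. For large $K$, the cut-off equals one there. The field
$\nabla(r^s\sin(s\theta))$ is homogeneous and is not a polynomial. Its
$L^2$ distance on the sector from the polynomial fields of the given
degree is therefore $c'h^s$, where $c'>0$ depends continuously on the
direction of the sector. The second term of $S_\varrho$ changes this
distance by $O(h^{s+2}\varrho^{-2})$. Hence
$\en{e}{\varrho}\simeq h^s$ for large $K$.

From the definition of $v_\varrho$, we obtain
\begin{align*}
 \cD_0(v_\varrho,S_{\varrho'})
 &=(P_hG_\varrho,S_{\varrho'})-(v_\varrho,S_{\varrho'})_\varrho\\
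 &=\en{e}{\varrho}^2+(e,S_{\varrho'}-S_\varrho)_\varrho
 -(G_\varrho,S_{\varrho'}-P_hS_{\varrho'}).
\end{align*}
The last two terms are bounded by
$\en{e}{\varrho}[S_{\varrho'}-S_\varrho]$ and
$h\|G_\varrho\|[S_{\varrho'}]$. By
\eqref{eq:standard}--\eqref{eq:Sapprox}, both are
$O(h^{1+s}\varrho^{s-1})=O(K^{s-1}h^{2s})$. It remains to choose $K$
large enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \emph{(H)}, and let $\lambda>0$ and
$0\le\gamma\le\mu=\lambda^{-1/2}$. For $0\le k\le N$, with the lengths
$m$ and $\ell$ from \eqref{eq:lengths},
\begin{align}\label{eq:main}
 \cW_k\simeq\mu m^2\Big(\frac{h}{h+m}\Big)^{2s}
 \Big(\frac{h+\ell}{h+m}\Big)^{1-s}.
\end{align}
For $k>N$, we have $\cW_k\simeq\mu m^2$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:main} is equivalent to $B\Lambda$,
where
\begin{align*}
 B:=\mu\,\delta(m)^2,\qquad
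 \Lambda:=\Big(\frac{\max\{\ell,h\}}{\max\{m,h\}}\Big)^{1-s}\ge1 .
\end{align*}
Put $\beta=\gamma/\mu\in[0,1]$ and $\tilde w=\sqrt\lambda\,\tilde u$.
For $k\le N$, \eqref{eq:fb} and \eqref{eq:galerkin} give
\begin{align}\label{eq:split}
 \tilde y=y_h+\xi,\qquad\tilde w=w_h-\beta\xi,\qquad
 \|y-y_h\|+\|w-w_h\|\lesssim B\|y_d\| .
\end{align}

\emph{Step 1: the upper bound.} Let $\|y_d\|=1$. By \eqref{eq:split}, it
suffices to show that $\|\xi\|\lesssim B\Lambda$. From \eqref{eq:stab},
we know that $\|y_h\|\lesssim\mu m^2$. If $h>\ell$, then $B=\mu m^2$,
and \eqref{eq:stabL} and the inverse estimate give
$\|\tilde y\|\lesssim\ell^2\|(L_h+\gamma)y_h\|\lesssim\|y_h\|$. Hence
$\|\xi\|\lesssim B$.

Let $h\le\ell$ and $\varrho=\max\{m,h\}$. Then
$\cN_\varrho^h(y_h)\lesssim\mu m^2\varrho^{-2}$, by \eqref{eq:stab} if
$\varrho=m$ and by the inverse estimate if $\varrho=h$. Moreover,
$\delta(m)=\delta(\varrho)m/\varrho$, $h\le\delta(\varrho)$ and
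$\kappa\le\varrho^{-2}$. Thus Lemma~\ref{lem:defect} yields
\begin{align}\label{eq:defectyh}
 |\cD_\kappa(y_h,\varphi)|\lesssim\frac{B}{\delta(\varrho)}\,[\varphi]
 \qquad\text{for all }\varphi\in V .
\end{align}
For $\varphi=(L^*+\gamma)^{-1}\xi$, we have
$[\varphi]\lesssim\delta(\ell)\|\xi\|$ by \eqref{eq:approx} and
\eqref{eq:stabL}. Now \eqref{eq:key} gives
$\|\xi\|\lesssim B\,\delta(\ell)/\delta(\varrho)=B\Lambda$.

\emph{Step 2: targets that the method does not see.} Let
$0\ne y_d\in C_c^\infty(\Omega)$ be a target for which $y_h=w_h=0$, and
hence $\tilde y=\tilde w=0$. The second equation of \eqref{eq:sys} gives
$\|y_d\|^2=(y,y_d)+\mu^{-1}(w,Ly_d)$. Consequently,
\begin{align}\label{eq:invisible}
 \cW_k\ge\frac{\mu}{\mu+\|Ly_d\|/\|y_d\|}.
\end{align}
For $k>N$, any fixed target is admissible, and we obtain
$\cW_k\gtrsim\mu m^2$. The converse follows from \eqref{eq:stab}, which
settles these modes.

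For $k\le N$, take a fixed bump function that is orthogonal to all
polynomials of the given degree, and scale it into a disc of radius
$\simeq h$ inside one element. Then $P_hy_d=0$ and
$\|Ly_d\|\lesssim(h^{-2}+\kappa)\|y_d\|$, so that \eqref{eq:invisible}
gives $\cW_k\gtrsim\mu\min\{h,m\}^2$. This completes the proof for
$s=1$. From now on, $s<1$.

\emph{Step 3: the bound $\cW_k\gtrsim B$.} Let $\varrho=tm$, where
$t\in(0,1)$ will be fixed below. If $Kh>\varrho$, the claim follows from
Step~2, with a constant that depends on $t$. Otherwise, we take
$v=v_\varrho$ from Lemma~\ref{lem:lower} and choose
\begin{align*}
 y_d=\mu^{-1}L_h^*v\in V_h,\qquad\text{so that}\qquad
 \mu\|y_d\|\lesssim\varrho^{s-1}.
\end{align*}
Until $t$ is fixed, all constants are independent of it. The pair
$(y_h,w_h-v)$ solves \eqref{eq:sysh} with $(f,g)=(\mu v,0)$. Since
$\mu\le m^{-2}$, \eqref{eq:stab} gives
\begin{align*}
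 \cN_m^h(y_h)+\cN_m^h(w_h-v)\lesssim m^{-2}\varrho^{1+s},\qquad
 \|y_h\|+\|w_h\|\lesssim\varrho^{1+s}.
\end{align*}
Put $a=w+\beta y$ and $a_h=w_h+\beta y_h$. By \eqref{eq:split}, we also
have $a_h=\tilde w+\beta\tilde y$, and therefore
$\|a-a_h\|\le\sqrt2\,\cW_k\|y_d\|$. On the other hand,
\begin{align*}
 (a-a_h,AS_\varrho)=\cD_0(v,S_\varrho)+\cD_0(a_h-v,S_\varrho)
 +(Aa-A_ha_h,S_\varrho).
\end{align*}
The first term is at least $c_0h^{2s}$. Lemma~\ref{lem:defect}, applied
with the length $m$, bounds the second one by a multiple of
$\delta(m)m^{-2}\varrho^{1+s}h^s=t^{1+s}h^{2s}$. For the third term, we
subtract \eqref{eq:sysh} from \eqref{eq:sys} and use $y_d\in V_h$:
\begin{align*}
 Ay-A_hy_h&=\mu(w-w_h)-i\kappa\big(\sigma y-P_h(\sigma y_h)\big),\\
 Aw-A_hw_h&=-\mu(y-y_h)+i\kappa\big(\sigma w-P_h(\sigma w_h)\big).
\end{align*}
With \eqref{eq:galerkin}, we find
\begin{align*}
 |(Aa-A_ha_h,S_\varrho)|
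 &\lesssim m^{-2}\big(\|y-y_h\|+\|w-w_h\|\big)\|S_\varrho\|
 +\kappa\big(\|y_h\|+\|w_h\|\big)h[S_\varrho]\\
 &\lesssim m^{-2}\delta(m)^2\varrho^{2s}+m^{-2}\varrho^{1+s}h^{1+s}
 \le(t^{2s}+t^2)\,h^{2s}.
\end{align*}
We fix $t$ so small that $|(a-a_h,AS_\varrho)|\ge c_0h^{2s}/2$. As
$\|AS_\varrho\|\lesssim\varrho^{s-1}$, we arrive at
$\cW_k\gtrsim\mu h^{2s}\varrho^{2-2s}\simeq B$.

\emph{Step 4: the bound $\cW_k\gtrsim B\Lambda$.} Now let
$\varrho=K\max\{m,h\}$, and let $t\in(0,\frac12]$ be a new small number.
If $\varrho>t\ell$, then $\Lambda\le(K/t)^{1-s}$, and Step~3 suffices.
Assume that $\varrho\le t\ell$. Then $\kappa\varrho^2\le t^2$ and
$\Lambda\ge t^{s-1}$. Also $m\le\ell/2$, which implies
\begin{align}\label{eq:mum}
 \tfrac34\le1-(1+\kappa)m^2=\mu m^2\le1 .
\end{align}
In particular, $\lambda\lesssim\varrho^4$ and
$B\simeq(h/\varrho)^{2s}$. With $v=v_\varrho$, we choose
\begin{align*}
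 y_d=v+\lambda L_h^*A_hv\in V_h,\qquad\text{so that}\qquad
 \|y_d\|\lesssim\varrho^{1+s}
\end{align*}
by Lemma~\ref{lem:lower}. The pair $(y_h-v,\,w_h-\mu^{-1}A_hv)$ solves
\eqref{eq:sysh} with $(f,g)=(-i\kappa\sigma v,0)$. Hence
\begin{align*}
 \cN_\varrho^h(y_h-v)\le\cN_m^h(y_h-v)\lesssim\kappa\varrho^{1+s}
 \le t^2\varrho^{s-1},\qquad \|y_h\|\lesssim\varrho^{1+s}.
\end{align*}
We test the defect with the singular function of the \emph{larger}
length $\ell$. By Lemma~\ref{lem:defect},
\begin{align*}
 |\cD_\kappa(y_h,S_\ell)-\cD_0(v,S_\ell)|
 \lesssim\big(\delta(\varrho)\,t^2\varrho^{s-1}
 +\kappa h\varrho^{1+s}\big)h^s\lesssim t^2h^{2s}.
\end{align*}
For small $t$, Lemma~\ref{lem:lower} therefore gives
$|\cD_\kappa(y_h,S_\ell)|\ge c_0h^{2s}/2$. Since
$\|(L^*+\gamma)S_\ell\|\lesssim\ell^{s-1}$, it follows from
\eqref{eq:key} that
\begin{align*}
 \|\xi\|\gtrsim h^{2s}\ell^{1-s}
 \gtrsim h^{2s}\ell^{1-s}\varrho^{-1-s}\|y_d\|\simeq B\Lambda\|y_d\| .
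\end{align*}
By \eqref{eq:split}, $\|\tilde y-y\|\ge(c\Lambda-C)B\|y_d\|$ with
positive constants $c$ and $C$ that are independent of $t$. Because
$\Lambda\ge t^{s-1}$, a sufficiently small fixed $t$ yields the claim.
\end{proof}

By \eqref{eq:split}, $B$ bounds the Galerkin error. The factor $\Lambda$
arises only when the control is applied to the exact equation. For
$\gamma=0$ and $s<1$, it is large precisely for the modes with
$1+k\omega\ll\min\{\lambda^{-1/2},h^{-2}\}$.

\begin{corollary}\label{cor:global}
Assume \emph{(H)}, $0<\lambda\le1$ and $0\le\gamma\le\lambda^{-1/2}$.
Then
\begin{align}\label{eq:global}
 \cW\simeq
 \frac{h^{2s}\big(h+(1+\gamma)^{-1/2}\big)^{1-s}}{(h+\lambda^{1/4})^{1+s}}
 +\frac1{1+\sqrt\lambda\,(N+1)\omega}.
\end{align}
For $\gamma=0$, this is \eqref{eq:intro}. If $\Omega$ is convex, then
$\cW\lesssim1$. If it is not convex, then the following holds along any
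sequence of parameters with $h\to0$.
\begin{itemize}
\item[(i)] For $\gamma=0$, $\cW$ is bounded if and only if
$\lambda\,h^{-8s/(1+s)}$ is bounded away from zero.
\item[(ii)] The ratio of $\cW_0$ to its value for
$\gamma=\lambda^{-1/2}$ is bounded if and only if
$(1+\gamma)\max\{\sqrt\lambda,h^2\}$ is bounded away from zero.
\end{itemize}
\end{corollary}

\begin{proof}
The right-hand side of \eqref{eq:main} and the number $\mu m^2$ are
nondecreasing in $m$ and $\ell$, and hence nonincreasing in $k$. Thus
$\cW\simeq\cW_0+\cW_{N+1}$. For $k=0$, we have $m\simeq\lambda^{1/4}$
and $\mu m^2\simeq1$, which gives \eqref{eq:global}. The other claims
are read off from its first term. For (i), note that
$h=o(h^{2s/(1+s)})$ if $s<1$.
\end{proof}

For $\lambda\ge1$, we have $m\simeq\ell$, and $\cW\lesssim1$ on every
polygon. The targets in the proof of Theorem~\ref{thm:main} depend on
the mesh, but the divergence for small $\lambda$ also occurs for fixed
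targets.

\begin{corollary}\label{cor:fixed}
Assume \emph{(H)} with a non-convex polygon, and fix $T$ and $\sigma$.
Consider a sequence of problems with $h\to0$, $N\to\infty$ and
$\lambda=o(h^{8s/(1+s)})$, for instance $\lambda=h^4$. Then
$\cJ(y_{Nh},u_{Nh})\to0$ for every $y_d\in L^2(Q)$, whereas
$\limsup J(u_{Nh})=\infty$ for all $y_d$ in a dense $G_\delta$ subset of
$L^2(Q)$.
\end{corollary}

\begin{proof}
The linear maps $y_d\mapsto(y_{Nh}-y_d,\sqrt\lambda\,u_{Nh})$ have norm
at most one, since zero is admissible in the discrete problem. It is
thus enough to prove the first claim for trigonometric polynomials with
coefficients in $C_c^\infty(\Omega)$. For these, we compare in each mode
with the admissible pair $(P_hy_d,L_hP_hy_d)$, whose cost tends to zero
by \eqref{eq:standard}. The linear maps
$y_d\mapsto(y(u_{Nh})-y,\sqrt\lambda\,(u_{Nh}-u))$ have norm $\cW$ with
$\gamma=0$, which tends to infinity by \eqref{eq:global}. The second
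claim follows from the Banach--Steinhaus theorem and \eqref{eq:excess}.
\end{proof}

\begin{remark}
The majorant $\cJ^\oplus(\alpha,\beta;\eta,\boldsymbol\tau,v)$ of
\cite{LRW} is an upper bound for $J(v)$. For $v=u_{Nh}$, it is therefore
unbounded for the targets of Corollary~\ref{cor:fixed}, however its
other arguments are chosen, although $J(u)\le J(0)$. No flux
reconstruction can prevent this.
\end{remark}

\begin{remark}
Let $s<1$, $k=\gamma=0$ and $\lambda=h^4$, with $h$ small. The target of
Step~4 belongs to $V_h$, and $\|y-y_d\|\le\|y_d\|$. The inverse estimate
then gives
$\|y(u_h)-y_d\|\gtrsim h^{s-1}\|y_d\|\gtrsim h^s\|\nabla y_d\|$. Thus
the bound $\|y_h-y_d\|\le ch\|\nabla y_d\|$ of \cite{LLSY1} does not
carry over to the exact state of the computed control.
\end{remark}

\section{A Corrected Control without Feedback}
\label{sec:correction}

The law \eqref{eq:fb} requires that the state can be measured throughout
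$\Omega$. We now remove the factor $\Lambda$ without such measurements.
Let $\gamma=0$, so that $\ell=(1+\kappa)^{-1/2}$, and put
$\varrho=\max\{m,h\}$. In the modes $k\le N$ with $2\varrho\le\ell$, we
replace $u_h$ by
\begin{align}\label{eq:corrected}
 \hat u=u_h+\sum_j\alpha_j\phi_j,\qquad
 \phi_j=-\Delta\psi_{j,\varrho}+i\kappa\sigma\psi_{j,\varrho},\qquad
 \alpha_j=(u_h,S_{j,\ell})-b(y_h,S_{j,\ell}).
\end{align}
In all other modes, $\hat u=u_h$. The functions $\phi_j\in L^2(\Omega)$
are explicit, and each $\alpha_j$ is an integral of known functions,
which we assume to be evaluated exactly. Let $\hat u_{Nh}$ be the real
control with these Fourier coefficients.

\begin{theorem}\label{thm:corrected}
Assume \emph{(H)}, and let $\lambda>0$. In each mode $k\le N$,
\begin{align}\label{eq:corrmode}
 \|L^{-1}\hat u-y\|+\sqrt\lambda\,\|\hat u-u\|
 \lesssim\mu m^2\Big(\frac h{h+m}\Big)^{2s}\|y_d\| .
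\end{align}
In particular, for $\lambda\le1$ and all $y_d\in L^2(Q)$,
\begin{align*}
 J(\hat u_{Nh})-J(u)\lesssim
 \bigg(\Big(\frac h{h+\lambda^{1/4}}\Big)^{2s}
 +\frac1{1+\sqrt\lambda\,(N+1)\omega}\bigg)^2J(0).
\end{align*}
\end{theorem}

\begin{proof}
Let $\|y_d\|=1$. If $2\varrho>\ell$, then $\Lambda\le2$, and
\eqref{eq:corrmode} follows from Theorem~\ref{thm:main}. Let
$2\varrho\le\ell$. Then \eqref{eq:defectyh} and \eqref{eq:mum} hold.
Since $\alpha_j=\cD_\kappa(y_h,S_{j,\ell})$ and
$h^{s_j}\varrho^{1-s_j}\le\delta(\varrho)$, we obtain from
\eqref{eq:Sapprox} that
\begin{align*}
 |\alpha_j|\lesssim B\,h^{s_j}/\delta(\varrho)\le B\varrho^{s_j-1}.
\end{align*}
By \eqref{eq:scaling} and $\kappa\le\varrho^{-2}\lesssim\mu$, this
implies
\begin{align}\label{eq:alpha}
 |\alpha_j|\,\|\psi_{j,\varrho}\|\lesssim B,\qquad
 \sqrt\lambda\,\|\hat u-u_h\|\lesssim\mu^{-1}\varrho^{-2}B\lesssim B .
\end{align}
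Put $\hat\xi=L^{-1}\hat u-y_h$ and $z=(L^*)^{-1}\hat\xi$. We decompose
$z=z_0+\sum_jc_jS_{j,\ell}$ as in \eqref{eq:decomp} with the length
$\ell$, but compute the coefficients $c_j$ with the length $\varrho$.
From $Az=\hat\xi+i\kappa\sigma z$, we get
$c_j=(\hat\xi,\psi_{j,\varrho})-(z,\phi_j)$. Therefore
\begin{align*}
 \|\hat\xi\|^2&=(\hat u,z)-b(y_h,z)
 =\cD_\kappa(y_h,z_0)+\sum_j\alpha_j\big(\overline{c_j}+(\phi_j,z)\big)\\
 &=\cD_\kappa(y_h,z_0)+\sum_j\alpha_j(\psi_{j,\varrho},\hat\xi).
\end{align*}
By \eqref{eq:standard}, \eqref{eq:coeff} and \eqref{eq:stabL}, we have
$[z_0]\lesssim h\,\cN_\ell(z)\lesssim\delta(\varrho)\|\hat\xi\|$. Hence
\eqref{eq:defectyh} and \eqref{eq:alpha} give $\|\hat\xi\|\lesssim B$.
Together with \eqref{eq:alpha} and \eqref{eq:galerkin}, this proves
\eqref{eq:corrmode}. The last claim follows from \eqref{eq:excess} as in
Corollary~\ref{cor:global}.
\end{proof}

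Table~\ref{tab:L} evaluates the proved estimates for an L-shaped domain,
where $s=2/3$. The truncation index is assumed to be so large that the
second term in \eqref{eq:global} does not dominate.

\begin{table}[!ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|cccc|}
\hline
 control & $\lambda=1$ & $\lambda=h^2$ & $\lambda=h^{16/5}$
 & $\lambda=h^4$\\
\hline
 $u_{Nh}$ (exact order) & $h^{8/3}$ & $h$ & $1$ & $h^{-2/3}$\\
 $u_{Nh}^\mu$ (exact order) & $h^{8/3}$ & $h^{4/3}$ & $h^{8/15}$ & $1$\\
 $\hat u_{Nh}$ (upper bound) & $h^{8/3}$ & $h^{4/3}$ & $h^{8/15}$ & $1$\\
\hline
\end{tabular}
\end{center}
\caption{The worst excess cost relative to $J(0)$ on an L-shaped domain.}
\label{tab:L}
\end{table}

\section{Conclusions and Outlook}

A discretization that is stable uniformly in $\lambda$ need not produce
a control whose true cost is bounded uniformly in $\lambda$. The
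optimality system damps the defect at a re-entrant corner on the length
$m$, whereas the state equation damps it only on the length $\ell$.
Under assumption (H), Theorem~\ref{thm:main} measures the resulting loss
up to constants, for every mode and every gain up to $\lambda^{-1/2}$.
The loss is removed by the feedback \eqref{eq:fb} with
$\gamma=\lambda^{-1/2}$, and also by the correction \eqref{eq:corrected}.

Our lower bounds describe the worst case over $L^2$ targets, and we do
not claim divergence for any fixed bounded target. While
Section~\ref{sec:feedback} applies to general domains, coefficients and
meshes, the two-sided estimates do not cover discontinuous $\nu$, three
space dimensions or locally refined meshes. The last case matters for
the adaptive multiharmonic method proposed in \cite{LRW}. Our results
suggest that, if its control is to be used without feedback, the meshes
of the low modes should be adapted to the state equation as well as to
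the optimality system.

\end{document}
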